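# Globally Near-Optimal Deformation Estimation in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Aligning two images of a deforming surface means minimizing a non-convex energy with one unknown displacement per pixel. Hierarchical data-driven descent (Tian and Narasimhan 2015) has a global guarantee, but it needs a condition on every template patch and a number of samples exponential in the dimension of the deformation. Discrete global methods start from the table of all matching costs, which has about $N^2$ entries for $N$ pixels. We give a randomized algorithm that, for every fixed $\epsilon>0$, finds a displacement field whose energy is within $\epsilon N$ of the global minimum in time $N^{1+o(1)}$. The data term is an arbitrary bounded function, the smoothness term may be quadratic or total variation, and displacements may be as large as the image. The minimum value can be estimated from the matching costs of only $N^{o(1)}$ pixels. For deformations of bounded strain, the method comes close to the best possible worst-case estimation error for every template. Under a patchwise relaxed Lipschitz condition it converges globally, in a time that does not depend on the dimension.

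**Keywords** Deformation estimation · Optical flow · Global optimality · Approximation scheme · Hierarchical sampling

## 1 Introduction

Dense correspondence is usually computed by minimizing a data term plus a smoothness term. The data term is non-convex, and existing methods give up either speed or a guarantee. Coarse-to-fine descent is fast but can stop at a poor solution. Discrete methods compare every pixel with every displacement, which takes quadratic time before optimization begins.

Tian and Narasimhan (2015) showed that a coarse-to-fine method can be globally correct. If every patch satisfies a relaxed Lipschitz condition, their hierarchy recovers a $d$-dimensional deformation from $O(C_1^d+C_2\log 1/\epsilon)$ training samples. For a dense field, however, $d$ is proportional to the number of pixels. Their work raises a basic question: can a hierarchy be globally near-optimal at roughly the cost of reading the images?

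We show that it can. Our hierarchy also descends from large patches to small ones. Each decision is guided by an estimate of the best energy attainable inside a patch. That estimate is computed from very few of the patch's pixels, using short lists of candidate deformations learned over repeated passes.

There are three results. *First*, the standard variational energies can be minimized to within $\epsilon$ per pixel in time $N^{1+o(1)}$, for arbitrary images (Theorem 1). The exponent is optimal, since the output has size $N$. *Second*, the same holds for matching under a hard strain bound, with an arbitrarily small excess strain (Theorem 2). *Third*, the deformation itself is recovered in almost-linear time whenever the images determine it stably (Sect. 7).

**Limitations.** The error is additive, and the images are two-dimensional. The bounds are asymptotic and their constants are impractically large. We report no experiments.

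## 2 Related Work

Quadratic smoothness goes back to Horn and Schunck (1981), and total variation is a common alternative (Zach et al. 2007). Scalar labels with convex smoothness can be optimized exactly (Ishikawa 2003). With two-dimensional displacements, elastic matching is NP-complete (Keysers and Unger 2003). Metric labeling gives polylogarithmic factors in polynomial time (Kleinberg and Tardos 2002). Discrete and convex relaxations work well in practice (Glocker et al. 2008; Strekalovskiy et al. 2011; Chen and Koltun 2016), but do not guarantee arbitrarily small error. Korman et al. (2011) obtain additive guarantees by sampling, for affine maps. We know of no earlier subquadratic algorithm with such a guarantee for dense deformations.

The closest results concern edit distance, the one-dimensional analogue. Andoni et al. (2010) sample one string hierarchically, and Andoni and Nosatzki (2020) obtain a constant factor in near-linear time. Mao and Rubinstein (2026) combine subsampling with the fact that an alignment is nearly straight at most scales, an idea we also use. OpenAI (2026) gives a $(1+\epsilon)$-approximation in almost-linear time, and that result prompted the present one. Our proof does not use it. We claim no priority for the general plan of improving sampled dynamic-programming tables by learning over several passes.

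Two dimensions add an obstacle. An interval meets the rest of a string at two points, whereas a patch meets the rest of an image along a curve. Even a coarsened curve carries too much information to be learned directly in the passes available. We overcome this with three nested descriptions of the boundary.

Several tools are borrowed. Randomly shifted subdivisions with boundary portals are due to Arora (1998). Lemma 2 is an elementary form of quantitative differentiation (Dorronsoro 1985). Lemma 3 is the reweighting argument of Clarkson (1995). Lemma 4 is a multilevel Monte Carlo estimate (Giles 2008) for nested expectations (Beck et al. 2020). The appendices give discrete versions of known Lipschitz truncations (Acerbi and Fusco 1984; Fonseca et al. 1998; Müller 1999; Breit et al. 2021).

## 3 The Image Deformation Model

### 3.1 The Energy

Let $\Omega=\{0,\dots,n-1\}^2$ and $N=n^2$. A *field* assigns a displacement $u(x)\in\mathbb R^2$ to each pixel. We write $|\cdot|$ for the max-norm. For an edge $e$ from $x$ to its right or upper neighbor $x'$, put $\nabla_eu=u(x')-u(x)$. The *strain* of $u$ is $\max_e|\nabla_eu|$. The energy is

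$$E(u)=\sum_{x\in\Omega}c(x,u(x))+\sum_e\phi_e(\nabla_eu),\qquad 0\le c\le1,\quad \phi_e\ge0. \tag{1}$$

A typical data term is $c(x,a)=|I(x)-I_0(x+a)|$, for a template $I_0$ and a distorted image $I$. We assume no such structure.

Evaluating $c$ or $\phi_e$, doing arithmetic, and drawing a uniform random number each take unit time. *Almost-linear time* means $O(N^{1+C/\sqrt{\log\log N}})$. Constants may depend on the parameters declared fixed.

### 3.2 Main Results

**Theorem 1** (Global near-optimality) *Fix $\epsilon,\lambda>0$, $\Lambda\ge1$ and $p>1$. Suppose that $c(x,a)=1$ for $|a|>\Lambda n$, and that one of the following holds for all $e$ and $z$:*

*(a) $\Lambda^{-1}|z|^p-\Lambda\le\phi_e(z)\le\Lambda(1+|z|^p)$;*

*(b) $\phi_e(z)=\lambda\|z\|_1$.*

*In almost-linear time one can compute $\hat u:\Omega\to\mathbb Z^2$ such that, with probability at least $0.9$,*

$$E(\hat u)\le\min_{u:\Omega\to\mathbb Z^2}E(u)+\epsilon N.$$

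*With the same probability, the minimum can be estimated to within $\epsilon N$ using $c(x,\cdot)$ at only $N^{o(1)}$ random pixels $x$, chosen independently of $c$.*

Case (a) includes quadratic smoothness, as well as non-convex and spatially varying terms. Any fixed subpixel resolution is covered by rescaling the displacements.

For hard constraints, let $\mathcal U_L$ be the set of real-valued fields with strain at most $L$ and $|u|\le\Lambda n$.

**Theorem 2** (Bounded strain) *Fix $\epsilon,L,\Lambda>0$, and let each $c(x,\cdot)$ be $\Lambda$-Lipschitz. In almost-linear time one can compute $\hat u\in\mathcal U_{L+\epsilon}$ such that, with probability at least $0.9$,*

$$\sum_xc(x,\hat u(x))\le\min_{u\in\mathcal U_L}\sum_xc(x,u(x))+\epsilon N.$$

If $L+\epsilon<1/2$, the warp $x\mapsto x+\hat u(x)$ is injective. In both theorems, keeping the best of $O(\log N)$ runs makes the failure probability polynomially small.

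The appendices deduce both theorems from the following one, which is proved in Sects. 4–6.

**Theorem 3** (The core algorithm) *Fix $K\ge1$. Let each $\phi_e$ be $K$-Lipschitz on $\mathbb R^2$, with $\phi_e(0)\le K$. Let $u$ minimize $E$ among integer fields with strain at most $K$ and $|u|\le Kn$. In almost-linear time one can compute an integer field $v$ such that, with probability at least $0.9$,*

$$E(v)\le E(u)+O(N/\log^{0.08}N).$$

We assume throughout that $n$ exceeds a suitable constant. Below that constant, $u$ can be found by exhaustive search.

## 4 Boundary States of Patches

**Table 1** Parameters. The values of $b,m_1,m_2,H$ are rounded up to powers of two.

| Symbol | Value | Role |
|---|---|---|
| $\ell$ | $\log_2n$ | Number of dyadic scales |
| $b$, $B$ | $\ell^{0.01}$, $b^2$ | Ratio of patch sides, number of children |
| $D$ | Least integer with $b^D\ge3n$ | Height of the hierarchy |
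| $m_0,m_1,m_2$ | $1$, $\ell^{0.3}$, $\ell^{0.6}$ | Segments per side of a patch |
| $H$ | $\ell^2$ | Inverse relative precision |
| $T$ | $\lceil\ell^{0.94}\rceil$ | Number of passes |
| $J$ | $\lceil\log_2\ell\rceil$ | Layers sampled together |

Note that $D=O(\ell/J)$.

### 4.1 Formulation

Draw $\zeta$ uniformly from $\{0,\dots,2n-1\}^2$. The *root* is $Q_\star=-\zeta+\{0,\dots,b^D-1\}^2$. It contains $\Omega$ and has area less than $9b^2N$. Give zero cost to all pixels and edges not contained in $\Omega$.

Split each square recursively into $B$ equal *children*. The resulting squares are *patches*, and a patch of height $k$ has side $b^k$. We write $\operatorname{avg}_P$ for the average over the children $P$ of the current patch.

Let $Q$ have side $s$. Let $E_Q$ be the energy of the pixels and edges inside $Q$, divided by $s^2$. The boundary $\partial Q$ is the disjoint union of four *sides*: the first and last rows and columns of $Q$. It has $4s$ elements. For functions on $\partial Q$, including restrictions of fields, put

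$$d_Q(\sigma,\sigma')=\frac K{s^2}\sum_{\partial Q}|\sigma-\sigma'|.$$

**Definition 1** (States) Let $i\in\{0,1,2\}$ and $h=\max(1,s/m_i)$. On each side place *landmarks* at positions $0,h,\dots,s$, the last one lying one pixel beyond the patch. A *state of type $i$* assigns a value in $(s/H)\mathbb Z^2$ to every landmark and interpolates linearly along each side. Its *anchor* is the value at the first landmark of the bottom side. All its values must be within $3Ks$ of the anchor.

States of different types are regarded as distinct. If $\sigma$ has type $i\ge1$, let $\sigma^-$ be the state of type $i-1$ obtained by dropping landmarks. There are $2^{O(m_iJ)}$ states of type $i$ with a given anchor.

Let $y=(y_P)$ give a boundary function for each child of $Q$. It has values on $\partial Q$ and at both ends of every edge joining two children. Define the cost of joining the children by

$$g_Q(\sigma,y)=d_Q(\sigma,y)+\frac1{s^2}\sum_{e\text{ joining two children}}\phi_e(\nabla_ey).$$

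**Lemma 1** (Joining patches) *For all boundary functions and every field $v$,*

$$|g_Q(\sigma,y)-g_Q(\sigma',y')|\le d_Q(\sigma,\sigma')+\operatorname{avg}_Pd_P(y_P,y'_P), \tag{2}$$

$$E_Q(v)+d_Q(\sigma,v)=g_Q(\sigma,v)+\operatorname{avg}_PE_P(v). \tag{3}$$

*Proof* Each boundary element of each child occurs in exactly one term of $g_Q$, and every term is $(K/s^2)$-Lipschitz. This gives Eq. 2. Each edge of $Q$ lies inside a child or joins two children, which gives Eq. 3. □

**Definition 2** (Options) For a state $\sigma$ of $Q$, we use three families of tuples $y$, called *options*.

- For $i=1,2$, the family $\mathcal A_i(Q,\sigma)$ contains all tuples of type-$i$ states whose anchors are within $3Ks$ of the anchor of $\sigma$.
- For $\mathcal A_0(Q,\sigma)$, let $x_Q$ be the lower left pixel of $Q$. Choose values in $(s/H)\mathbb Z^2$ at the four points $x_Q+\{0,s\}^2$, within $3Ks$ of the anchor of $\sigma$. Interpolate bilinearly, and round down to $(s/(bH))\mathbb Z^2$ at the type-0 landmarks of the children. Keep the tuples that consist of valid states.

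Counting the choices gives

$$|\mathcal A_0|=\ell^{O(1)},\qquad \log|\mathcal A_i|=O(Bm_iJ)\quad(i=1,2). \tag{4}$$

### 4.2 How Well States Describe a Deformation

Let $u$ be the field in Theorem 3. Extend it by reflection to a $2n$-periodic field on $\mathbb Z^2$, still of strain at most $K$.

Let $\sigma_Q^i$ be the type-$i$ state obtained by rounding $u$ down at the landmarks. For $i=1,2$, let $y^i=(\sigma_P^i)_P$. Let $y^0$ be the bilinear option obtained by rounding $u$ down at $x_Q+\{0,s\}^2$.

The field $u$ varies by at most $2Ks$ on a closed square of side $s$, and this bilinear map has strain at most $K+1/H$. So all these states are valid, and $y^i\in\mathcal A_i(Q,\sigma_Q^j)$ for all $i,j$. Also $(\sigma^i_Q)^-=\sigma_Q^{i-1}$.

Put $\delta_i(Q)=d_Q(\sigma_Q^i,u)$. For a child $P$ of $Q$, put $\delta_*(P)=d_P(y_P^0,u)$. For a function $f$ of patches, write

$$\langle f\rangle=\sum_Q\frac{|Q|}{|Q_\star|}f(Q),$$

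summing over all patches, of all heights, on which $f$ is defined.

**Lemma 2** (Interpolation error) *Over the choice of $\zeta$,*

$$\mathbb E\langle\delta_i\rangle=O(\sqrt\ell/m_i),\qquad \mathbb E\langle\delta_*\rangle=O(b\sqrt\ell).$$

*Proof* In coordinates attached to the root, the field is $w(x)=u(x-\zeta)$, whose law is translation invariant. For a coordinate direction $e$, put

$$G_j=4^{-j}\,\mathbb E\|w(x+2^je)-w(x)\|_2^2.$$

Then $G_0\le2K^2$, and the parallelogram law gives

$$4^{-j}\,\mathbb E\|w(x+2^{j+1}e)-2w(x+2^je)+w(x)\|_2^2=4(G_j-G_{j+1}).$$

Let $2^j\beta_j$ be the expected norm of this second difference, summed over both directions. Telescoping gives $\sum_j\beta_j^2=O(1)$. For a power of two $h$, put $\tau(h)=h^{-1}\sum_{1\le2^j<h}2^j\beta_j$, which is zero for $h\le1$. By Cauchy–Schwarz,

$$\sum_{h\le b^D}\tau(h)\le\sum_{2^j<b^D}\beta_j=O(\sqrt\ell). \tag{5}$$

At any point, the linear interpolants with spacings $2^{j+1}$ and $2^j$ differ by at most half of one second difference. Spacing 1 is exact at lattice points. So interpolation with spacing $h$ has expected error at most $h\tau(h)$ at each lattice point. Adding the rounding error gives

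$$\mathbb E\,\delta_i(Q)\le4K\big(\tau(s/m_i)/m_i+1/H\big).$$

Let $\Pi_1,\Pi_2$ denote linear interpolation across $Q$ in the two directions. Since $w-\Pi_1\Pi_2w=(w-\Pi_1w)+\Pi_1(w-\Pi_2w)$, bilinear interpolation has expected error at most $2s\tau(s)$. A bilinear map is linear along each side of a child, and the two roundings add at most $2s/H$. Hence

$$\mathbb E\,\delta_*(P)\le8Kb\big(\tau(s)+1/H\big).$$

Sum over the heights, using Eq. 5 and $D/H=O(1/\ell)$. □

## 5 Construction of the Hierarchy

### 5.1 Intuition

Equation 3 suggests a dynamic program. The value of a state is a minimum over options of the joining cost plus an average over children. Evaluating this program directly examines every displacement at every pixel. We would like to sample the children, but a minimum over so many options would overfit the sample.

We therefore minimize over a short list. The list contains all bilinear options and a few random finer ones. Options that would have done better become more likely in the next pass. A fixed option is then missed only about $\log|\mathcal A_i|$ times.

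Learning is expensive, because it reads all children. We can afford it only if the number of passes is much smaller than $\ell$. If every miss of $y^2$ fell back on $y^0$, Lemma 2 would bound the total loss by about $m_2\sqrt\ell=\ell^{1.1}$, which is too large. The intermediate option $y^1$ lowers this to about $m_1\sqrt\ell+m_2\sqrt\ell/m_1\approx\ell^{0.8}$.

### 5.2 Two Sampling Lemmas

**Lemma 3** (Reweighting) *Let $V_1,\dots,V_T$ be fixed functions on a finite set $\mathcal A$, and start with unit weights. In pass $t$, draw $T$ independent elements with probabilities proportional to the weights. Then double the weights of some set of elements, each of which has strictly smaller $V_t$ than every drawn element. The expected number of doublings of any fixed element is at most $\log_2(3|\mathcal A|)$.*

*Proof* By symmetry, one further draw is strictly better than all $T$ draws with probability at most $1/(T+1)$. So each pass multiplies the expected total weight by at most $1+1/(T+1)$, and the final expectation is at most $3|\mathcal A|$. An element doubled $k$ times has weight $2^k$. Apply Jensen's inequality. □

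**Lemma 4** (Nested averages) *Consider a complete $B$-ary tree of height at most $J$ whose nodes hold tables with entries in $[0,M]$. Suppose each entry of an internal node is a known function $f(z_1,\dots,z_S)$, where $f$ is 1-Lipschitz on $\mathbb R^S$ in the max-norm. Each $z_j$ is the average of one specified entry per child. Let $M,S\le\ell^{O(1)}$, and fix $C$.*

*From the tables at $2^{O(J^{3/2})}$ random leaves, one can estimate all root entries so that each estimate has error at most $\ell^{-2}$ with probability at least $1-n^{-C}$. The leaves are chosen independently of the tables and functions.*

*Proof* Put $\gamma=2^{-\sqrt J}$. We define estimates $X_r$ of every entry. Set $X_0=0$, and let $X_r$ be exact at the leaves for $r\ge1$.

For each internal node and each $r\ge1$, draw children $P_1,\dots,P_F$ independently and uniformly. Use the same draws for all entries of that node. Obtain $X_r$ by applying $f$ with each average $z$ replaced by

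$$\hat z=\operatorname{avg}_PX_{r-1}(P)+\frac1F\sum_{j=1}^F\big(X_r(P_j)-X_{r-1}(P_j)\big).$$

Here $X_r(P)$ refers to the entry of $P$ that occurs in $z$.

We claim that $X_r$ has error at most $M3^k\gamma^r$ at height $k$, outside a small failure event. This is clear if $r=0$ or $k=0$. Condition on the children's estimates, and suppose they satisfy the claim. The sampled differences are then bounded by $a=2M3^{k-1}\gamma^{r-1}$. By Hoeffding's inequality,

$$|\hat z-\operatorname{avg}_PX_r(P)|\le\gamma a$$

except with probability $2e^{-F\gamma^2/2}$. When this holds, $|\hat z-z|\le\gamma a+M3^{k-1}\gamma^r=M3^k\gamma^r$. Since $f$ is 1-Lipschitz, the claim follows.

Some $r=O(\sqrt J)$ gives $M3^J\gamma^r\le\ell^{-2}$. One root entry involves at most $rJ(SB)^J=2^{O(J^2)}$ sampled averages. A union bound therefore gives success probability $0.9$ with $F=O(J^2/\gamma^2)$.

Along a chain of recursive calls, each step either keeps $r$, with at most $F$ choices, or lowers it, with $B$ choices. So at most $2^JF^JB^r=2^{O(J^{3/2})}$ leaves are read. Take the median of $O(\ell)$ independent runs. □

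### 5.3 The Algorithm

We define tables $U_t(Q,\sigma)$ for passes $t=1,\dots,T$. The algorithm will evaluate only a small part of them. At a single pixel $x$, put

$$U_t(x,\sigma)=\min_{a\in\mathbb Z^2}\big[c(x,a)+d_x(\sigma,a)\big]. \tag{6}$$

At a larger patch $Q$, put

$$V_t(Q,\sigma,y)=g_Q(\sigma,y)+\operatorname{avg}_PU_t(P,y_P),\qquad R_t(Q,\sigma)=\min_{y\in S_t(Q,\sigma)}V_t(Q,\sigma,y). \tag{7}$$

**The lists.** Each pair $(Q,\sigma)$ has its own weights on $\mathcal A_1$ and $\mathcal A_2$, initially 1. The list $S_t(Q,\sigma)$ contains all of $\mathcal A_0$ and $T$ independent weighted draws from each of $\mathcal A_1$ and $\mathcal A_2$. An option $y$ is *missed* in pass $t$ if $V_t(Q,\sigma,y)<R_t(Q,\sigma)$. Missed options have their weights doubled.

**The tables.** Let $\tilde R_t$ be the estimate of $R_t$ specified below. Omitting $Q$, define

$$U_t(\sigma)=\begin{cases}\min_{\sigma'\text{ of type }0}\big[\tilde R_t(\sigma')+d_Q(\sigma,\sigma')\big]&\text{if }\sigma\text{ has type }0,\\[2pt] \max\big\{\tilde R_t(\sigma),\ U_t(\sigma^-)-d_Q(\sigma,\sigma^-)\big\}&\text{otherwise.}\end{cases} \tag{8}$$

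Equations 6 and 8 ensure that, at every patch,

$$U_t(\sigma')\le U_t(\sigma)+d_Q(\sigma,\sigma')\quad\text{if }\sigma'=\sigma^-\text{ or both states have type }0. \tag{9}$$

**The estimates.** Put $M_k=17K^2(k+1)$. At height $k$ we always clip $\tilde R_t$ to $[0,M_k]$, so $U_t$ lies in this interval too. The same holds at single pixels. The constant option equal to the anchor belongs to $\mathcal A_0$ and has $g_Q\le14K^2$. Hence $R_t\in[0,M_k]$, and clipping never increases an error.

The minimum in Eq. 8 can thus be restricted to $d_Q(\sigma,\sigma')\le M_k$. This leaves $\ell^{O(1)}$ states, with anchors within $O(\ell s)$ of the anchor of $\sigma$. Similarly, Eq. 6 involves only $O(1)$ values of $a$.

Call the patches of positive heights $D,D-J,D-2J,\dots$ *checkpoints*. At all other patches, let $\tilde R_t=R_t$.

The *inputs* of a checkpoint $Q$ are its descendants at the next checkpoint height, or its pixels if there is no such height. Once the lists of pass $t$ are fixed, Eqs. 7 and 8 build $R_t(Q,\cdot)$ from the input tables. Each intermediate entry is obtained from $\ell^{O(1)}$ averages over children by minima, maxima and added constants. So Lemma 4 applies, and we let $\tilde R_t(Q,\cdot)$ be its clipped estimate, using fresh randomness for each $(Q,t)$.

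**The randomness.** All random choices are made in advance, which takes time $N2^{O(J^2)}$. The states of one patch share the $2T$ uniform numbers that generate their draws in a pass. Each table entry therefore has one fixed value, however often it is recomputed.

> **Algorithm 1** Hierarchical descent with sampled values
>
> 1. Find the pass $t$ and the type-2 root state $\sigma$, with anchor of norm at most $2Kb^D$, that minimize $U_t(Q_\star,\sigma)$.
> 2. Call Descend$(Q_\star,\sigma)$ and return $v$ on $\Omega$.
>
> Descend$(Q,\sigma)$:
>
> 3. If $Q$ is a pixel $x$, let $v(x)$ attain the minimum in Eq. 6, and return.
> 4. If $\sigma$ has type 0, let $\sigma'$ attain the minimum in Eq. 8. Otherwise let $\sigma'=\sigma$.
> 5. Choose $y\in S_t(Q,\sigma')$ minimizing $V_t(Q,\sigma',y)$.
> 6. Call Descend$(P,y_P)$ for every child $P$.

## 6 Analysis of the Algorithm

### 6.1 Global Near-Optimality

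Every state involved in the algorithm or in Sect. 4.2 has an anchor of norm $O(\ell b^D)\le n^2$. There are $n^{O(1)}$ entries with such anchors. By Lemma 4, with probability at least $1-1/n$ all of them satisfy

$$|\tilde R_t-R_t|\le\ell^{-2}. \tag{10}$$

We first show that the descent attains the value in the table.

**Lemma 5** *If Eq. 10 holds, then Descend$(Q,\sigma)$ at height $k$ produces a field with*

$$E_Q(v)+d_Q(\sigma,v)\le U_t(Q,\sigma)+k\ell^{-2}.$$

*Proof* For $k=0$ this is Eq. 6. For $k>0$, step 4 gives $\tilde R_t(\sigma')+d_Q(\sigma,\sigma')\le U_t(\sigma)$. By Eqs. 2 and 10,

$$V_t(\sigma,y)\le R_t(\sigma')+d_Q(\sigma,\sigma')\le U_t(\sigma)+\ell^{-2}.$$

By Lemma 1 and induction,

$$E_Q(v)+d_Q(\sigma,v)\le g_Q(\sigma,y)+\operatorname{avg}_P\big[E_P(v)+d_P(y_P,v)\big]\le V_t(\sigma,y)+(k-1)\ell^{-2}.\qquad\square$$

Next we show that some pass has a value close to the energy of $u$. For a patch $Q$ of positive height, measure the loss caused by the short lists by

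$$r_t(Q)=\sum_{i=0}^2\big(R_t(Q,\sigma_Q^i)-V_t(Q,\sigma_Q^i,y^2)\big)_+.$$

**Lemma 6** *We have $\mathbb E\big[\frac1T\sum_t\langle r_t\rangle\big]=O(\ell^{-0.1})$. If Eq. 10 holds, then for every $t$,*

$$U_t(Q_\star,\sigma^2_{Q_\star})\le E_{Q_\star}(u)+2\langle\delta_2\rangle+\langle r_t\rangle+D\ell^{-2}. \tag{11}$$

*Proof* Fix $Q$ and one of the states $\sigma=\sigma_Q^i$. In each child, apply Eq. 9 along the chain $\sigma_P^2,\sigma_P^1,\sigma_P^0,y_P^0$. Together with Eq. 2 and the triangle inequality, this gives

$$V_t(\sigma,y^1)\le V_t(\sigma,y^2)+\omega_1,\qquad V_t(\sigma,y^0)\le V_t(\sigma,y^2)+\omega_0,$$

where

$$\omega_1=2\operatorname{avg}_P(\delta_1+\delta_2),\qquad \omega_0=4\operatorname{avg}_P(\delta_*+\delta_0+\delta_1+\delta_2).$$

Consider $R_t(\sigma)-V_t(\sigma,y^2)$. It is at most 0 if $y^2$ is not missed. It is at most $\omega_1$ if $y^1$ is not missed. It is always at most $\omega_0$, because $y^0$ is on every list. Therefore

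$$\big(R_t(\sigma)-V_t(\sigma,y^2)\big)_+\le\omega_0\,\mathbf 1[y^1\text{ is missed}]+\omega_1\,\mathbf 1[y^2\text{ is missed}].$$

Condition on $\zeta$ and on the random choices of the strict descendants of $Q$. This fixes $\omega_0,\omega_1$ and all the functions $V_t$, and leaves the draws at $Q$ independent. By Lemma 3 and Eq. 4, the option $y^j$ is missed $O(Bm_jJ)$ times in expectation, for $j=1,2$. Lemma 2 now gives

$$\mathbb E\sum_t\langle r_t\rangle=O\Big(BJ\big(m_1b\sqrt\ell+m_2\sqrt\ell/m_1\big)\Big)=O(J\ell^{0.83}).$$

Dividing by $T$ proves the first claim.

For the second, we show for $i=0,1,2$ that

$$U_t(\sigma_Q^i)\le V_t(\sigma_Q^i,y^2)+r_t(Q)+\ell^{-2}.$$

By Eq. 10, the right side bounds $\tilde R_t(\sigma_Q^i)$. This settles $i=0$. For $i>0$, it also bounds the second term of the maximum in Eq. 8, by induction on $i$ and because $V_t(\cdot,y^2)$ is 1-Lipschitz in $d_Q$.

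Take $i=2$ and apply Eq. 2:

$$U_t(Q,\sigma_Q^2)\le g_Q(u,u)+\delta_2(Q)+\operatorname{avg}_P\big[\delta_2(P)+U_t(P,\sigma_P^2)\big]+r_t(Q)+\ell^{-2}.$$

By Eq. 3, $E_Q(u)=g_Q(u,u)+\operatorname{avg}_PE_P(u)$. At a pixel, $U_t(x,\sigma_x^2)\le c(x,u(x))+\delta_2(x)$. Unrolling the recursion gives Eq. 11. □

### 6.2 The Number of Samples Needed

**Lemma 7** *Let $Q$ have side $s$. Any one of $U_t(Q,\sigma)$, $\tilde R_t(Q,\sigma)$ and $S_t(Q,\sigma)$ can be computed in time $s^22^{O(\ell/\sqrt J)}$. The computation uses $c(x,\cdot)$ at $2^{O(\ell/\sqrt J)}$ pixels, which do not depend on $c$ or $\sigma$.*

*Proof* An entry at a patch of side $s'$ depends only on entries of its children whose anchors are within $O(\ell s')$ of its own. These distances form a geometric series. So all entries needed have anchors within $O(\ell s)$ of the anchor of $\sigma$.

A *task* $(Q',t')$ computes all needed entries of one checkpoint or pixel $Q'$ in pass $t'$. It makes two kinds of calls.

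1. It calls every input of $Q'$ in every earlier pass. These are at most $TB^J=2^{O(J^2)}$ calls. They determine the weights, and hence the lists of pass $t'$, at $Q'$ and at all patches between $Q'$ and its inputs.
2. In pass $t'$ itself, it calls only the $2^{O(J^{3/2})}$ inputs selected by Lemma 4.

A chain of calls has length $O(D/J)=O(\ell/J^2)$. It contains fewer than $T$ calls of the first kind, since each lowers the pass. The total number of tasks is therefore at most

$$\big(2^{O(J^{3/2})}\big)^{O(\ell/J^2)}\cdot\big(2^{O(J^2)}\big)^T=2^{O(\ell/\sqrt J)}.$$

If $Q$ is not a checkpoint, start from all its descendants at the next checkpoint height or at height zero, in all passes. This costs a further factor $2^{O(J^2)}$. The bound on the number of pixels follows.

Each task handles $2^{O(J^2)}$ patches. A patch of side $s'$ has $(s/s')^22^{O(m_2J)}$ relevant states. Each state has $2^{O(Bm_2J)}$ options, and evaluating one option takes time $O(Bs')$. The passes and the repetitions in Lemma 4 contribute a factor $\ell^{O(1)}$. So a task takes time $s^22^{O(\ell^{0.7})}$, apart from its calls. □

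*Proof of Theorem 3* Step 1 evaluates $T2^{O(m_2J)}$ entries, and the descent evaluates $\ell^{O(1)}$ entries per patch. The areas of all patches sum to $(D+1)|Q_\star|$. By Lemma 7, the running time is $N2^{O(\ell/\sqrt J)}$, which is almost linear.

The state $\sigma_{Q_\star}^2$ is a candidate in step 1. When Eq. 10 holds, Lemmas 5 and 6 give

$$E(v)-E(u)\le|Q_\star|\Big(2\langle\delta_2\rangle+\frac1T\sum_t\langle r_t\rangle+2D\ell^{-2}\Big).$$

The bracket is nonnegative and has expectation $O(\ell^{-0.1})$, by Lemmas 2 and 6. Also $|Q_\star|=O(\ell^{0.02}N)$. Markov's inequality completes the proof. □

Let $W$ be $|Q_\star|$ times the minimum found in step 1. On the same event, Lemmas 5 and 6 show that

$$E(v)-o(N)\le W\le E(u)+o(N). \tag{12}$$

By Lemma 7, computing $W$ uses the data term at only $N^{o(1)}$ pixels.

## 7 Guaranteed Recovery of the Deformation

Let $I_0:\mathbb R^2\to[0,1]$ be a $\Lambda$-Lipschitz template, such as a bilinearly interpolated image. Put $I_u(x)=I_0(x+u(x))$, and let the observed image $I$ take values in $[0,1]$. Write $\|\cdot\|_P$ for the mean absolute value over $P$.

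### 7.1 Arbitrary Templates

Fix any metric $\operatorname{dist}$ on fields. The ambiguity of the template is measured by

$$\Theta_L(\eta)=\sup\{\operatorname{dist}(u,v):u,v\in\mathcal U_L,\ \|I_u-I_v\|_\Omega\le\eta\}.$$

**Corollary 1** *If $u\in\mathcal U_L$ and $\|I-I_u\|_\Omega\le\nu$, then in almost-linear time one finds, with probability at least $0.9$, a field with*

$$\operatorname{dist}(\hat u,u)\le\Theta_{L+\epsilon}(2\nu+\epsilon).$$

*No estimator, whatever its running time, can guarantee an error bound below $\Theta_L(2\nu)/2$ with that probability.*

*Proof* Theorem 2 gives $\|I-I_{\hat u}\|_\Omega\le\nu+\epsilon$, and the upper bound follows. If $\|I_u-I_v\|_\Omega\le2\nu$, the image $(I_u+I_v)/2$ is a valid observation of both fields. This gives the lower bound. □

In particular, a single global inequality $\operatorname{dist}(u,v)\le L_2\|I_u-I_v\|_\Omega$ on $\mathcal U_{L+\epsilon}$ gives error at most $L_2(2\nu+\epsilon)$. This is one half of a Lipschitz condition of the kind assumed by Tian and Narasimhan (2012).

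### 7.2 Global Convergence

The next assumption is a bounded-strain version of the lower half of the relaxed Lipschitz condition of Tian and Narasimhan (2015). Let $n$ and $s_0\le n$ be powers of two. Fix $L'>L$, $\kappa>0$ and $0<\Gamma\le1$.

**Assumption 1** For every dyadic square $P\subseteq\Omega$ of side $s\ge s_0$, and all fields $u,v$ on $P$ of strain at most $L'$,

$$\kappa s/2\le\max_P|u-v|\le3\kappa s\quad\Longrightarrow\quad\|I_u-I_v\|_P\ge\Gamma.$$

**Theorem 4** (Global convergence) *Let Assumption 1 hold. Suppose $u$ has strain at most $L$, $|u|\le\kappa n$, and $\|I-I_u\|_P\le\Gamma/4$ on all these squares. In time $N^{1+o(1)}$ one finds, with probability at least $0.9$, a field with $\max_\Omega|\hat u-u|\le\kappa s_0/2$.*

*Proof* Start from $\hat u=0$ and process the squares from large to small. Suppose $|\hat u-u|\le\kappa s$ on a square $P$ of side $s$. Put $\theta=\frac12\min\{1,\kappa/(8L')\}^2$ and

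$$c(x,a)=\theta\,|I(x)-I_0(x+a)|+(1-\theta)\min\Big\{1,\Big(\frac{2|a-\hat u(x)|}{\kappa s}-2\Big)_+\Big\}.$$

Measured from one value of $\hat u$, the displacements of $u$ on $P$ are $O(s)$. Apply Theorem 2 on $P$ with $\epsilon=\min(\theta\Gamma/4,L'-L)$, keeping the best of $O(\log N)$ runs.

The second term of $c$ vanishes at $u$, so the output $v$ has mean cost at most $\theta\Gamma/2$. It follows that $\|I_u-I_v\|_P\le3\Gamma/4$. It also follows that $|v-u|\ge2.5\kappa s$ on at most a fraction $\theta$ of $P$.

If $|v-u|>3\kappa s$ at some pixel, then $|v-u|\ge2.5\kappa s$ at all pixels of $P$ within distance $\kappa s/(8L')$ of it. These form a fraction at least $2\theta$ of $P$, a contradiction. Assumption 1 now gives $\max_P|v-u|<\kappa s/2$.

Replace $\hat u$ by $v$ on $P$, and continue with its four quarters. Each of the $O(\log N)$ layers takes time $N^{1+o(1)}$. □

## 8 Limitations and Future Work

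Theorem 1 gives a $(1+\epsilon)$-approximation when the minimum energy is $\Omega(N)$. It gives no multiplicative guarantee when the minimum is much smaller. Theorem 2 ensures an injective warp only for small strain.

The proof does not extend directly to volumes. A face of a cube would need $m_2^2>\log n$ landmarks, so the number of states would no longer be $N^{o(1)}$.

The overhead $N^{O(1/\sqrt{\log\log N})}$ decays very slowly. We do not know whether it can be made polylogarithmic.

## 9 Conclusion

A top-down hierarchy can come within any fixed error per pixel of the global optimum, for arbitrary images, in almost-linear time. A deformation of bounded strain is nearly bilinear at most scales, and its finer boundary details can be learned in few passes. Conditions on the template are needed only to conclude that a good match is close to the true deformation.

## Appendix 1: Removing Large Strain

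Let $Z_r(x)$ be the set of lattice points within distance $r$ of $x$.

**Lemma 8** (Truncation) *Let $v$ be a field, $L\ge0$, $\mu>0$ and $0<\gamma\le1$. Put $X=\sum_e(|\nabla_ev|-L)_+$. There is an absolute constant $C$ with the following property. For any $L'\ge L+C\gamma L+C\mu/\gamma^2$, one can change $v$ at no more than $CX/\mu$ pixels, in time $O(N\log N)$, to obtain a field of strain at most $L'$. The new field is integer-valued if $v$ and $L'$ are.*

*Proof* Extend $v$ by reflection, and put $f(x)=\sum_{e\ni x}(|\nabla_ev|-L)_+$. Let $G$ be the set of $x\in\Omega$ at which the mean of $f$ over $Z_r(x)$ is at most $\mu$, for $r=0$ and for all powers of two $r\le8n$. Prefix sums compute $G$. The Hardy–Littlewood maximal inequality gives $|\Omega\setminus G|=O(X/\mu)$. At points of $G$, the means for all radii up to $4n$ are $O(\mu)$.

Let $x,x'\in G$, $h=\|x-x'\|_1$ and $r=\lfloor\gamma h\rfloor$. Let $v_r(z)$ be the mean of $v$ over $Z_r(z)$. The discrete Poincaré inequality, applied with radii $r,\lfloor r/2\rfloor,\dots$, gives $|v(x)-v_r(x)|=O(r(L+\mu))$. The same holds at $x'$.

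Along a shortest lattice path from $x$ to $x'$, every box $Z_r(z)$ lies in $Z_{2h}(x)$. So each step changes $v_r$ by at most $L+O(\mu/\gamma^2)$. Altogether, $|v(x)-v(x')|\le L'h$.

Extend each coordinate from $G$ by the formula $\min_{z\in G}[v_i(z)+L'\|x-z\|_1]$, which is a linear-time distance transform. If $G$ is empty, use the zero field. □

*Proof of Theorem 2* We may assume $\epsilon\le1$. Extend $c$ by clamping displacements to $[-\Lambda n,\Lambda n]^2$. Choose an integer $q\ge4(\Lambda+1)/\epsilon$. Rounding an optimal field down to $q^{-1}\mathbb Z^2$ gives strain at most $L_1=L+1/q$ and adds at most $\epsilon N/4$ to its cost.

Choose $\gamma$, and then $\mu$, so that Lemma 8 applies with $L_1$ in place of $L$ and with $L'=L+\epsilon$. Apply Theorem 3, in units of $1/q$, with $\phi_e(z)=A(|z|-L_1)_+$ for a large constant $A$.

The output has data cost within $\epsilon N/2$ of the optimum, and $X\le2N/A$. For large $A$, Lemma 8 changes at most $\epsilon N/2$ pixels. Finally clamp the field, which preserves its cost and does not increase its strain. □

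*Proof of Theorem 1(a)* For an integer field $v$, let $v^j$ be given by Lemma 8 with $\gamma=1$ and $L=\mu=2^j$. Its strain is at most $C_12^j$, for an absolute integer $C_1$. Let $k$ be a large constant. Put $L_*=C_12^k$, $K_*=\Lambda(1+L_*^p)$ and

$$\hat\phi_e(z)=\min\{\phi_e(z')+K_*|z-z'|:z'\in\mathbb Z^2,\ |z'|\le L_*\}.$$

This function is $K_*$-Lipschitz. For integer $z$, it equals $\phi_e(z)$ if $|z|\le L_*$, and is at least $|z|L_*^{p-1}/2$ otherwise. Let $\hat E$ be the corresponding energy.

Let $(E',\phi')$ be either $(E,\phi)$ or $(\hat E,\hat\phi)$, and let $1\le j\le k$. An edge whose ends are unchanged in $v^j$ has difference at most $L_*$. Each changed pixel affects terms of total size $O(2^{jp})$. Hence

$$E(v^j)\le E'(v)+C2^{j(p-1)}\sum_e(|\nabla_ev|-2^j)_+.$$

For integer $z$, with constants independent of $k$,

$$\sum_{j=1}^k2^{j(p-1)}(|z|-2^j)_+\le C|z|\min(|z|,L_*)^{p-1}\le C'(1+\phi'_e(z)).$$

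Averaging over $j$ gives

$$\min_{j\le k}E(v^j)\le E'(v)+C''(N+E'(v))/k. \tag{13}$$

Apply Eq. 13 to a minimizer of $E$, whose energy is at most $E(0)=O(N)$. We obtain a field $u$ of strain at most $L_*$ with $\hat E(u)=E(u)\le\min E+O(N/k)$.

We may assume that $u$ has a value of norm at most $\Lambda n$. Otherwise all its data terms equal 1, and translating its values cannot increase the energy. Thus $|u|\le(\Lambda+2L_*)n$.

Now apply Theorem 3 to $\hat E$, and apply Eq. 13 to its output with $E'=\hat E$. The best truncation has energy at most $\min E+O(N/k)+o(N)$. Choose $k$ large enough. Equations 12 and 13 likewise give $|W-\min E|\le\epsilon N$. □

## Appendix 2: Total Variation

Write $\mathrm{TV}(v)=\sum_e\|\nabla_ev\|_1$.

**Lemma 9** *Fix $A>0$ and $0<\epsilon<1$. If $v$ is an integer field with $\mathrm{TV}(v)\le AN$, there is an integer field $u$ of strain $O_{A,\epsilon}(1)$ that differs from $v$ at no more than $\epsilon N$ pixels and has $\mathrm{TV}(u)\le\mathrm{TV}(v)+\epsilon N$.*

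*Proof* Take $f$ and $G$ from the proof of Lemma 8, with $L=0$ and a constant $\mu$ so large that $|\Omega\setminus G|\le\epsilon N$. Extend $G$ by reflection along with $v$.

For $0<\gamma\le1/20$, put $\rho(x)=1+\gamma\min_{z\in G}|x-z|$. Regard $v$ as constant on the unit square around each pixel. Its mean over the square of side $\rho$ centered at $x$ is a discrete convolution $(k_\rho*v)(x)$. Here $k_\rho(z)$ is $\rho^{-2}$ times the area that pixel $z$ shares with $[-\rho/2,\rho/2]^2$. Put $w(x)=(k_{\rho(x)}*v)(x)$. Then $w=v$ on $G$.

Write this mean as $\int_{[-1/2,1/2]^2}v(x+\rho\xi)\,d\xi$. Its derivative in $\rho$ is at most $O(\rho^{-2})$ times the variation of $v$ on the closed square. Let $\bar f(x)$ be the mean of $f$ over $Z_{4\rho(x)}(x)$. Since $\rho$ changes by at most $\gamma$ along an edge, each coordinate direction $e$ satisfies

$$\|w(x+e)-w(x)\|_1\le\sum_zk_{\rho(x)}(x-z)\,\|v(z+e)-v(z)\|_1+C\gamma\bar f(x). \tag{14}$$

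The right side is $O(\bar f(x))$. The box $Z_{4\rho(x)}(x)$ lies in a box centered in $G$ of radius at most $\min(5\rho(x)/\gamma,4n)$. So $\bar f(x)=O(\mu/\gamma^2)$, which bounds the strain of $w$.

If $|x-z|\le4\rho(x)$, then $\rho(z)/(1+4\gamma)\le\rho(x)\le\rho(z)/(1-4\gamma)$. Consequently,

$$\sum_xk_{\rho(x)}(x-z)\le\Big(\frac{1+4\gamma}{1-4\gamma}\Big)^2,$$

and each $f(z)$ has total weight $O(1)$ in the means $\bar f(x)$. Sum Eq. 14 over one period and use reflection symmetry. This gives $\mathrm{TV}(w)\le(1+O(\gamma))\,\mathrm{TV}(v)$ on $\Omega$. Choose $\gamma$ so that the increase is at most $\epsilon N$.

Finally, let $u=\lfloor w+\theta\rfloor$ coordinatewise, with $\theta$ uniform in $[0,1)$. Rounding preserves the values on $G$ and the expected total variation, and adds at most 1 to the strain. Some value of $\theta$ therefore works. □

*Proof of Theorem 1(b)* A minimizer has $\lambda\,\mathrm{TV}\le E(0)\le N$. By Lemma 9, some integer field of constant strain has energy at most $\min E+\epsilon N/2$. As in case (a), we may take its displacements to be $O(n)$. The function $\lambda\|z\|_1$ is $2\lambda$-Lipschitz, so Theorem 3 and Eq. 12 give both claims. □

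## References

Acerbi, E., & Fusco, N. (1984). Semicontinuity problems in the calculus of variations. *Archive for Rational Mechanics and Analysis*, 86, 125–145.

Andoni, A., Krauthgamer, R., & Onak, K. (2010). Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*.

Andoni, A., & Nosatzki, N. S. (2020). Edit distance in near-linear time: It's a constant factor. In *FOCS*.

Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 753–782.

Beck, C., Jentzen, A., & Kruse, T. (2020). Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. Preprint.

Breit, D., Diening, L., & Gmeineder, F. (2021). The Lipschitz truncation of functions of bounded variation. *Indiana University Mathematics Journal*, 70.

Chen, Q., & Koltun, V. (2016). Full flow: Optical flow estimation by global optimization over regular grids. In *CVPR*.

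Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 488–499.

Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proceedings of the AMS*, 95, 21–31.

Fonseca, I., Müller, S., & Pedregal, P. (1998). Analysis of concentration and oscillation effects generated by gradients. *SIAM Journal on Mathematical Analysis*, 29, 736–756.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56, 607–617.

Glocker, B., Komodakis, N., Tziritas, G., Navab, N., & Paragios, N. (2008). Dense image registration through MRFs and efficient linear programming. *Medical Image Analysis*, 12, 731–741.

Horn, B. K. P., & Schunck, B. G. (1981). Determining optical flow. *Artificial Intelligence*, 17, 185–203.

Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25, 1333–1336.

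Keysers, D., & Unger, W. (2003). Elastic image matching is NP-complete. *Pattern Recognition Letters*, 24, 445–453.

Kleinberg, J., & Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49, 616–639.

Korman, S., Reichman, D., & Tsur, G. (2011). Tight approximation of image matching. arXiv:1111.1713.

Mao, X., & Rubinstein, A. (2026). Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702.

Müller, S. (1999). A sharp version of Zhang's theorem on truncating sequences of gradients. *Transactions of the AMS*, 351, 4585–4597.

OpenAI (2026). An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math.

Strekalovskiy, E., Goldluecke, B., & Cremers, D. (2011). Tight convex relaxations for vector-valued labeling problems. In *ICCV*.

Tian, Y., & Narasimhan, S. G. (2012). Globally optimal estimation of nonrigid image distortion. *International Journal of Computer Vision*, 98, 279–302.

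Tian, Y., & Narasimhan, S. G. (2015). Theory and practice of hierarchical data-driven descent for optimal deformation estimation. *International Journal of Computer Vision*, 115, 44–67.

Zach, C., Pock, T., & Bischof, H. (2007). A duality based approach for realtime TV-L1 optical flow. In *DAGM*.
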